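\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FH}{\mathcal F_H}
\newcommand{\Fh}{\mathcal F_h}
\newcommand{\graph}{\operatorname{graph}}
\newcommand{\dom}{\operatorname{dom}}
\setlist[enumerate]{leftmargin=*,itemsep=4pt,topsep=6pt}

\title{A Short Proof of the Order-Theoretic Characterization\\
of Consistent Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
Why should a learner that eventually stops making mistakes give rise to
an order on finite evidence? \citet{lu2026} proved that a binary
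hypothesis class has such a learner exactly when its finite realizable
traces carry a linear order that is well-founded on each target and gives
conflicting traces different least subtraces. We give a short,
self-contained proof of the full theorem. The order is written down
directly: sort each trace by a well-order of the domain, put first the
traces on which the learner is wrong at every round, and compare these
lexicographically. Each of the two required properties then takes one
paragraph to verify. The proof also shows that a class is consistent as
soon as some learner is right at least once on every increasing input
sequence, whatever the target.
\end{abstract}

\section{Introduction}
A modest demand on an inductive method is that its errors come to an end.
In sequential prediction this demand is called \emph{consistency}:
whichever hypothesis of a given class supplies the labels, and whichever
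inputs arrive, the learner should be wrong only finitely often. No bound
on the number of errors has to be named in advance.

Stronger demands were understood first. \citet{littlestone1988}
characterized the classes with a single finite mistake bound.
\citet{lu2024} treated bounds that vary with the target, and asked for a
characterization of consistency. \citet{lu2026} supplied one in terms of
\emph{traces}, the finite sets of labeled examples that some hypothesis
realizes. A class is consistent precisely when its traces can be linearly
ordered so that contradictory traces have different least subtraces and
the traces of any one hypothesis are well-ordered.

Most of the work lies in obtaining the order from a learner. Lu's proof,
the only earlier one we know, normalizes the learner and runs a recursive
procedure that extracts a history of mistakes from each trace. A replay
lemma and a comparison lemma relate the histories extracted from different
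traces. The Kleene--Brouwer order on histories is then pulled back to
traces, with a tie-break chosen so that least subtraces can be identified.
These steps address one difficulty: the learner reads sequences, whereas
the theorem orders sets.

We avoid that difficulty by showing the learner only sorted histories. A
trace then determines a single history, and we ask only whether the
learner is wrong throughout it. The traces for which it is come first, in
lexicographic order. There is no need to compute least subtraces. If two
contradictory traces had the same one, we could cut it off at the disputed
input and append the label the learner does not predict. The result would
be an earlier subtrace of one of the two.

The tools are classical. Running an online learner on a sorted sample is
a device from sample compression \citep{floyd1995}, and our lexicographic
comparison is the Kleene--Brouwer order, which \citet{lu2026} brought to
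this problem. Our contribution is the direct definition of the order and
the short argument it permits. Section~\ref{sec:setup} states the theorem,
Section~\ref{sec:proof} proves it without using any result of the works
cited, and Section~\ref{sec:discussion} draws a consequence and compares
the argument with earlier ones.

\section{Setup and characterization}\label{sec:setup}
The setting is that of \citet{lu2026}, and the ambient theory is ZFC. Fix
any set $X$ of inputs and any class $H$ of functions $X\to2=\{0,1\}$. A
\emph{labeled example} is a member of $E=X\times2$, and a \emph{history} is
a finite sequence of labeled examples.

\paragraph{Consistency.}
A \emph{learner} is an arbitrary function $A$ that assigns a label
$A(\tau,x)\in2$ to each history $\tau$ and input $x$. It \emph{errs at
round $n$} of a finite or infinite sequence $(x_0,b_0),(x_1,b_1),\ldots$ if
\[
 A\bigl(((x_i,b_i))_{i<n},\,x_n\bigr)\ne b_n.
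\]
Whether this happens depends only on the first $n+1$ entries. The learner
is \emph{consistent} if, for all $h\in H$ and
$(x_n)_{n<\omega}\in X^\omega$, it errs at only finitely many rounds of
$((x_n,h(x_n)))_{n<\omega}$. The class $H$ is \emph{consistent} if it has
a consistent learner.

\paragraph{Traces and conflict.}
Let $\Fh$ be the family of finite subsets of
$\graph(h)=\{(x,h(x)):x\in X\}$. The members of
$\FH=\bigcup_{h\in H}\Fh$ are the \emph{traces}. A trace $p$ gives exactly
one label to each input in its domain $\dom(p)$, and its subsets are again
traces. Two traces \emph{conflict} if, for some $x$, one contains $(x,0)$
and the other contains $(x,1)$.

\paragraph{Selected evidence.}
Given a strict linear order $\prec$ on $\FH$, let $m(p)$ be the
$\prec$-least of the finitely many subsets of the trace $p$. This is the
\emph{selected evidence} of $p$. A larger trace has more subsets, so
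\begin{equation}\label{eq:monotone}
 p\subseteq q\quad\Longrightarrow\quad m(q)\preceq m(p).
\end{equation}

\subsection{Characterization of consistency}
\begin{theorem}[{\citealp[Theorem~2.1]{lu2026}}]\label{thm:main}
Consistency of $H$ is equivalent to the existence of a strict linear order
$\prec$ on $\FH$ with both of the following properties.
\begin{enumerate}
\item \textbf{Conflict separation.} Whenever $p,q\in\FH$ conflict,
$m(p)\ne m(q)$.
\item \textbf{Well-foundedness for each target.} Whenever $h\in H$, every
nonempty $S\subseteq\Fh$ has a $\prec$-least member.
\end{enumerate}
\end{theorem}

As for any linear order in ZFC, the second property amounts to saying that
no $\Fh$ contains an infinite strictly descending sequence.

\section{Proof of the characterization}\label{sec:proof}
Both sides hold vacuously for the empty class, so let $H\ne\varnothing$.
Then $\varnothing$ is a trace.

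\subsection{Order implies consistency}\label{sec:forward}
Suppose $\prec$ has the two properties. Given an input $x$ and a history
whose set of entries is $p$, call a label $b$ \emph{admissible} if
$p\cup\{(x,b)\}\in\FH$. Predict the admissible label for which
$m(p\cup\{(x,b)\})$ is greatest, or $0$ if neither label is admissible.
Conflict separation excludes a tie.

Fix $h\in H$ and $(x_n)_{n<\omega}$, and let $p_n=\{(x_i,h(x_i)):i<n\}$.
The true label $h(x_n)$ is admissible at round $n$. So if the learner
predicts $b\ne h(x_n)$, its rule and \eqref{eq:monotone} give
\[
 m(p_{n+1})\prec m\bigl(p_n\cup\{(x_n,b)\}\bigr)\preceq m(p_n).
\]
But the sequence $m(p_n)$ is nonincreasing by \eqref{eq:monotone} and lies
in $\Fh$. It therefore attains a least value and is constant from then on.
Hence the learner errs only finitely often.

\subsection{Consistency implies an order}\label{sec:converse}
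Let $A$ be a consistent learner. Fix a well-order $<$ of $X$. Well-order
$E\cup\{\infty\}$ by comparing examples first by input and then by label,
and putting the new symbol $\infty$ last. For a trace $s$, list its
examples in increasing order as $s[0]<\cdots<s[|s|-1]$, and set
$s[i]=\infty$ for $i\ge|s|$.

\paragraph{The order.}
Call $s\in\FH$ a \emph{mistake trace} if $A$ errs at every round of its
increasing list. Let $M$ be the set of mistake traces, and note that
$\varnothing\in M$. For distinct $s,t\in M$, put
\[
 t\prec s\quad\Longleftrightarrow\quad
 t[k]<s[k]\ \text{ for the least $k$ with }t[k]\ne s[k].
\]
Well-order $\FH\setminus M$ in any way, and place it after all of $M$.
This defines a strict linear order $\prec$ on $\FH$.

\paragraph{Conflict separation.}
Suppose that $p$ and $q$ give opposite labels to $x$, and yet
$m(p)=m(q)=s$. Then $s\in M$, because $s\preceq\varnothing$, and
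$x\notin\dom(s)$, because $s\subseteq p\cap q$. Let $k$ be the number of
examples of $s$ with input below $x$, and set
\begin{equation}\label{eq:cut}
 b=1-A\bigl((s[0],\ldots,s[k-1]),\,x\bigr),\qquad
 t=\{s[0],\ldots,s[k-1],(x,b)\}.
\end{equation}
One of $p,q$ contains $(x,b)$; say $p$ does. Then $t\subseteq p$, so $t$
is a trace, and \eqref{eq:cut} lists it in increasing order. The learner
errs at the first $k$ rounds of this list since $s\in M$, and at the last
round by the choice of $b$. Thus $t\in M$. Finally, $s[k]$ either is
$\infty$ or has input above $x$, so $t[k]=(x,b)<s[k]$. Hence $t\prec s$,
contradicting $s=m(p)$.

\paragraph{Well-foundedness for each target.}
Let $h\in H$ and $\varnothing\ne S\subseteq\Fh$. If $S$ misses $M$, it has
a least member because $\FH\setminus M$ is well-ordered. Otherwise start
from $S_0=S\cap M$ and minimize one entry at a time:
\[
 e_k=\min\{s[k]:s\in S_k\},\qquad S_{k+1}=\{s\in S_k:s[k]=e_k\}.
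\]
By induction, $S_k$ is nonempty, and its members begin with
$e_0,\ldots,e_{k-1}$ and precede all other members of $S$. Suppose no
$e_k$ is $\infty$. Then each $(e_0,\ldots,e_k)$ begins the increasing list
of a mistake trace in $\Fh$. So $(e_k)_{k<\omega}$ is labeled by $h$ and
$A$ errs at every round of it, contradicting consistency. Therefore
$e_k=\infty$ for some $k$. The members of $S_{k+1}$ agree before position
$k$ and have only the entry $\infty$ from there on. Thus $S_{k+1}$ consists
of a single trace, which is least in $S$. Theorem~\ref{thm:main} is
proved.\qed

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
Section~\ref{sec:converse} consults the learner only on increasing inputs,
and it uses much less than consistency.

\begin{proposition}[One correct prediction suffices]\label{prop:once}
Fix any well-order of $X$. The class $H$ is consistent if and only if some
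learner $A$ has the following property: for every $h\in H$ and every
infinite sequence $x_0<x_1<\cdots$, there is a round of
$((x_n,h(x_n)))_{n<\omega}$ at which $A$ does not err.
\end{proposition}
\begin{proof}
A consistent learner has this property. Conversely, consistency was used
in Section~\ref{sec:converse} only to exclude the sequence
$(e_k)_{k<\omega}$. That sequence is labeled by $h$, its inputs strictly
increase, and $A$ errs at all of its rounds. So the stated property
already yields an order as in Theorem~\ref{thm:main}, and
Section~\ref{sec:forward} turns the order into a consistent learner.
\end{proof}

An arbitrary linear order of $X$ would not do. The negative integers
contain no infinite increasing sequence, so the property holds vacuously
for the class of all binary functions on them. That class is not
consistent, since on distinct inputs the target can contradict every
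prediction.

\paragraph{Example: ordinal thresholds.}
Let $X$ be an ordinal and let $H$ consist of the indicators of its initial
segments. Along increasing inputs the label changes at most once. A learner
that repeats the last label it saw is therefore right within three rounds,
and $H$ is consistent by Proposition~\ref{prop:once}. For $X=\omega_1$,
this recovers the consistency of the thresholds that \citet{lu2026} uses
to separate consistency from target-dependent mistake bounds.

\subsection{Connections to learning theory}
\paragraph{The original proof.}
\citet{lu2026} attaches a history to every trace and ranks the trace by
that history. One must then show that the history can be recovered from
its own set of entries, that it varies monotonically with the trace, and
that its set of entries is the least subtrace. In our construction the
traces outside $M$ are never selected, so any well-order of them will do.
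The traces in $M$ are their own histories, so nothing has to be recovered
and no ties arise. As a result, the single step \eqref{eq:cut} replaces
the normalization, the recursive transcripts, the replay and comparison
lemmas, the tie-break, and the identification of the least subtrace.

What the two proofs share is the source of well-foundedness. Lexicographic
comparison of lists padded with $\infty$ is the Kleene--Brouwer order
\citep[see][Section~2.G]{kechris1995}. The last paragraph of our proof is
the standard leftmost-branch argument for that order, applied directly to
$S$.

\paragraph{Descent after mistakes.}
The rule in Section~\ref{sec:forward} is the Standard Optimal Algorithm of
\citet{littlestone1988}, with selected evidence in the role of Littlestone
dimension. The idea that a mistake lowers the selected evidence is due to
\citet{lu2026}, who also notes the analogy with that algorithm. Lu's
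learner is built by merging all traces with the same evidence into one
predictor. Comparing the two possible extensions of the current trace
makes this merging unnecessary.

\paragraph{Compression in one pass.}
Although the proof never computes $m(p)$, it has a familiar description.
Let $s=m(p)$ for the order of Section~\ref{sec:converse}, and let $s_{<x}$
be the increasing list of the examples of $s$ with input below $x$. For
each $(x,b)\in p$,
\[
 (x,b)\in s\quad\Longleftrightarrow\quad A(s_{<x},x)\ne b.
\]
The forward implication holds because $s\in M$. If the reverse implication
failed, then $x\notin\dom(s)$ and \eqref{eq:cut} would give a subtrace of
$p$ earlier than $s$. So $m(p)$ is found by scanning $p$ in increasing
order and keeping an example exactly when $A$, shown those kept so far,
mispredicts it. This is the conversion of a mistake-driven online learner
into a compression scheme described by \citet{floyd1995}.
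\citet{zhivotovskiy2017} uses the same sorted conversion and observes that
it is stable; see also \citet{hanneke2021}. Our argument rests on the
further observation that the retained set is the minimum of one
lexicographic order, which is well-founded on each target when the domain
is well-ordered and the learner is consistent.

\subsection{Implications for inductive reasoning}
Proposition~\ref{prop:once} equates two standards of success that look far
apart. One asks a method to be right from some point on, however the
observations are arranged. The other asks only that it not be wrong
forever when the observations respect a well-order fixed beforehand. A
particular method may meet the second standard and fail the first, but the
two are attainable for exactly the same classes of hypotheses.

\end{document}
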